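\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cnd}{Condition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title[Atomic deconvolution under a measurement budget]{Deconvolution for an atomic distribution under a measurement budget: optimal designs and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ unobservable effects that equal zero with probability $p$ and otherwise have a density $f$ in a Sobolev ball of order $\alpha>1/2$. Each effect can be measured repeatedly with independent additive errors, and $N$ measurements are available in total. With normal errors and one measurement per effect, the minimax rates for $p$ and $f$ are logarithmic. We determine the minimax rates over all sequential allocations of the measurements. If the error density has finite Fisher information and $1-p$ is of a given order $q\geq1/N$, then the minimax mean square error for $p$ is of order $q^2(Nq)^{-(2\alpha+1)/(2\alpha+2)}$, and the minimax mean integrated square error for $f$ is of order $N^{-2\alpha/(2\alpha+3)}+(Nq)^{-2\alpha/(2\alpha+2)}$. Thus the rarity of nonzero effects does not affect the rate for $f$ as long as $q\geq N^{-1/(2\alpha+3)}$. No allocation fixed in advance has this property. The same rates are attained when the error law is unknown, with mean zero and a known bound on its variance. We also find the exact logarithmic price of estimating $p$ when $\alpha$ is only known to lie in a compact subinterval of $(1/2,\infty)$, and we show that the smallest detectable atom is of order $N^{-1/2}$. The sequential results extend to irregular error densities with Hellinger exponent between one and two.
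\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Let $Y_1,Y_2,\ldots$ be independent copies of a random variable $Y$ with distribution $p\delta_0+(1-p)f(x)dx$, and let $V$ denote a random variable with density $f$. We think of $Y_i$ as the effect carried by unit $i$. The effect is not observable, but the unit can be measured as often as desired. Each measurement returns $Y_i+Z$, with a new independent copy of an error $Z$. At most $N$ measurements may be made. The problem is to decide how to spend them and then to estimate $p$ and $f$.

When every unit is measured once, this is deconvolution for an atomic distribution, introduced by \citet{ejs} and \citet{lee}. For $f$ of Sobolev smoothness $\alpha$, \citet{ges} found that the minimax mean square error for $p$ is of order $(\log N)^{-(\alpha+1/2)}$ under normal errors. It is of order $N^{-(2\alpha+1)/(2\alpha+2\beta)}$ under ordinary smooth errors of order $\beta>1$. The rates for $f$ are those of classical deconvolution, cf.\ \citet{fan}. Logarithmic barriers of the same kind arise for the proportion of non-null effects in multiple testing, see \citet{cai} and \citet{cv}.

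In the applications behind this model, however, the allocation of the measurements is often up to the experimenter. A biologist who wants the fraction of mutant lines with unchanged fitness can assay a line again or turn to a new one. In a genetic screen, a perturbation can be replicated or dropped. The cost is then governed by the total number of assays, and the relevant lower bounds are those that hold for every way of allocating them.

A \emph{sequential design} chooses, at each of at most $N$ steps, the unit to be measured as a measurable function of the earlier outcomes and of an independent random seed. The design is \emph{fixed} if the choices depend on the seed only. It is \emph{balanced} if $n$ units are measured $m$ times each, with $n$ and $m$ nonrandom. For standard normal errors, $\alpha>1/2$ and $p\in[0,1)$, the minimax mean square errors for $p$ turn out to have the following orders.
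\begin{center}
\begin{tabular}{ll}
one measurement per unit \citep{ges} & $(\log N)^{-(\alpha+1/2)}$\\
best balanced design & $N^{-(2\alpha+1)/(2\alpha+3)}$\\
best fixed design & $(\log N/N)^{(2\alpha+1)/(2\alpha+2)}$\\
best sequential design & $N^{-(2\alpha+1)/(2\alpha+2)}$
\end{tabular}
\end{center}
The last rate holds for every error density with finite Fisher information, so the distinction between ordinary smooth and supersmooth errors disappears. The advantage of sequential over fixed designs becomes polynomial in two problems: estimating $f$ when nonzero effects are rare, and detecting a small atom.

We now construct the design and the estimator of $p$. Let $1<\gamma\leq2$. Suppose that $m$ measurements of a unit yield an estimate $\widehat Y_m$ whose error is independent of $Y$ and satisfies
\begin{equation}
\label{tail}
\pr(|\widehat Y_m-Y|>x)\leq C\exp\left(-cm\min(x,1)^{\gamma}\right),\quad x>0.
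\end{equation}
For normal errors the sample mean does this with $\gamma=2$. Separating an effect $y$ from zero then takes about $|y|^{-\gamma}$ measurements. The expensive units are those with $Y=0$, since no number of measurements confirms that an effect is exactly zero. The design therefore abandons at random the units that keep looking like zero, and gives a larger weight to those that it retains.

Let $q\in(0,1]$ be an upper bound for $\nu=1-p$, let $h\in(0,1]$ be a bandwidth, and let $A\geq2$ be a large constant. Put
\[
s=\frac{1+\gamma}{2},\quad \Lambda=h^{1-s}=h^{s-\gamma},\quad \lambda=A\log\frac{e}{qh},\quad b_l=2^{-l/\gamma},\quad a_l=\lambda^{1/\gamma}b_l,
\]
and let $L$ be the least integer with $a_L\leq h$. Define the retention function
\[
G(x)=\begin{cases}h^s(x/h)^3,&0\leq x\leq h,\\ x^s,&h\leq x\leq1,\\ 1,&x\geq1.\end{cases}
\]
A unit is \emph{screened} in stages $l=0,\ldots,L$. Stage $l$ takes $2^l$ fresh measurements and produces from them an estimate $T_l=Y+\xi_l$ as in \eqref{tail}. For the analysis, we regard all the $T_l$ as defined, whether or not they are observed. Let
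\[
\ell=\min\{l\leq L:\ a_l\leq1,\ |T_l|\geq4h+a_l\},\qquad \Pi_0=1,\qquad \Pi_l=\min_{j<l}G(b_j+|T_j|),
\]
with $\ell=L$ if the set is empty. The unit receives an independent mark $U$, uniform on $[0,1]$, and stage $l$ is carried out if and only if $l\leq\ell$ and $U\leq\Pi_l$. Its weight is
\begin{equation}
\label{weight}
W=\Pi_\ell^{-1}1_{[U\leq\Pi_\ell]}1_{[|T_\ell|\geq2h]}.
\end{equation}
An abandoned unit has $W=0$, so the weight is always observable.

Fix an integer $r\geq\alpha$. Take a smooth function $u$, supported on $[-3,3]$ and equal to one on $[-2,2]$, with $\int x^ju(x)dx=0$ for $0\leq j<r$. Write $\psi_h(x)=1-u(x/h)$. We screen $n=\lfloor c_*N/\Lambda\rfloor$ units, where $c_*$ is a small constant, and set
\begin{equation}
\label{phat}
\hat\nu_h=\frac1n\sum_{i=1}^nW_i\psi_h(T_{i,\ell_i}),\qquad \hat p=1-\hat\nu_h.
\end{equation}
If the screening would need more than $N/2$ measurements, we stop and put $\hat\nu_h=0$. The budget is therefore respected on every realisation. Nothing is divided by the characteristic function of $Z$.

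The closest earlier work is \citet{lv}. They estimate the fraction $\rho$ of coins with bias at least $1/2+\Delta$, when all other coins have bias at most $1/2-\Delta$. They prove that accuracy $\epsilon$ takes of the order of $\rho/(\epsilon\Delta)^2$ adaptive flips, and that nonadaptive procedures need an extra factor $\log(1/\rho)$. In our problem there is no gap: nonzero effects occur arbitrarily close to the atom, and all scales have to be handled together. The idea of giving up early on the majority class comes from their work. Our Lemma \ref{info} is an analogue of their lower bound for general error densities, proved by a different and short potential argument.

\citet{brennan} bound the fraction of effects above a threshold from a pilot experiment. \citet{wang} study quantiles and related functionals under sequential sampling with normal errors, and \citet{gh} treat tail probabilities by adaptive nested simulation. Recent preprints give minimax results under a budget for the Wasserstein loss \citep{repl}, for the proportion beyond a threshold \citep{link} and for nested expectations \citep{curv}. Deconvolution with a fixed number of replicates is studied by \citet{dhm}, and sequential recovery of sparse signals by \citet{hcn}. To our knowledge, none of these works determines the rates for an atom lying within a smooth continuous component. The weights \eqref{weight} follow \citet{ht} and the randomised truncation of \citet{rg}.

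Section \ref{results} contains the results and the estimator of $f$. The proofs are in Section \ref{proofs}, and the lemmas that they use are in the Appendix.

\section{Results}
\label{results}

Throughout, $1<\gamma\leq2$. The upper bounds need only the following assumption on the errors.

\begin{cnd}
\label{loc}
There are a constant $B$ and measurable maps $S_m:\mathbb R^m\to\mathbb R$, $m\geq1$, such that $S_m(x_1+y,\ldots,x_m+y)=S_m(x_1,\ldots,x_m)+y$ and
\[
\pr\left(|S_m(Z_1,\ldots,Z_m)|>Bm^{-1/\gamma}\right)\leq1/4.
\]
\end{cnd}

Lemma \ref{boost} turns the maps $S_m$ into estimates satisfying \eqref{tail}. For the lower bounds we use a condition in the opposite direction.

\begin{cnd}
\label{hell}
The error $Z$ has a density $k$, and for some constant $d_1$ and all $\theta\in\mathbb R$,
\[
H^2(\theta)=\int\left(\sqrt{k(x-\theta)}-\sqrt{k(x)}\right)^2dx\leq d_1|\theta|^{\gamma}.
\]
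\end{cnd}

\begin{rem}
\label{examples}
If $H^2(\theta)$ is of exact order $|\theta|^\gamma$ as $\theta\to0$, then both conditions hold, see Lemma \ref{lecam}. This covers, with $\gamma=2$, every density with finite Fisher information, such as the normal, Laplace and Cauchy densities. It also covers the gamma density with shape $\gamma\in(1,2)$.

Our procedures depend on the error law only through $\gamma$, $B$ and $(S_m)$. By Chebyshev's inequality, the sample mean satisfies Condition \ref{loc} with $\gamma=2$ for all laws with mean zero and variance at most $B^2/4$. The upper bounds below therefore hold uniformly over this class, with one procedure. The lower bounds hold even if $k$ is known. \qed
\end{rem}

Write $\phi_g$ for the Fourier transform of $g$ and $\|g\|$ for its $L_2$-norm, and put $\|g\|_\alpha^2=\int|\phi_g(t)|^2(1+|t|^{2\alpha})dt$.

\begin{cnd}
\label{class}
The constants $\alpha>1/2$, $K>0$ and $0<\kappa\leq1/4$ are fixed. The class $\Sigma(\alpha,K)$ consists of the probability densities with $\|f\|_\alpha^2\leq K$, and for $q\in(0,1]$,
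\[
\Theta_q(\alpha)=\{(p,f):\ \kappa q\leq1-p\leq q,\ f\in\Sigma(\alpha,K)\}.
\]
\end{cnd}

Condition \ref{class} is assumed from now on. It implies that the densities $f$ are uniformly bounded. We write
\[
M=Nq
\]
and always assume $M\geq1$. The constants $c$ and $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $r$ and on the constants in Conditions \ref{loc}--\ref{class}. They do not depend on $N$, $q$, $h$, $p$ or $f$. In particular, $q$ may tend to zero with $N$. When $M$ is below a fixed constant, our estimators are understood to be $\hat p=1$ and $\hat f=0$.

\begin{thm}
\label{upp}
Under Condition \ref{loc}, the estimator \eqref{phat} with $h=M^{-1/(2\alpha+\gamma)}$ satisfies
\[
\sup_{f\in\Sigma(\alpha,K),\ 1-p\leq q}\ex[(\hat p-p)^2]\lesssim q^2M^{-(2\alpha+1)/(2\alpha+\gamma)}.
\]
\end{thm}

For $q=1$ this is the ordinary smooth rate of \citet{ges}, with $\beta$ replaced by $\gamma/2\leq1$.

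We turn to the estimation of $f$. Put
\begin{equation}
\label{hf}
h=\max\left(N^{-1/(2\alpha+\gamma+1)},M^{-1/(2\alpha+\gamma)}\right),\quad m_0=\lceil h^{-\gamma}\rceil,\quad m_1=\lceil h^{-\gamma-1/2}\rceil,
\end{equation}
and screen $n=\lfloor c_*N/(\Lambda+qh^{-\gamma}/\Lambda)\rfloor$ units. Each screened unit then goes through two further steps.
\begin{enumerate}
\item The unit is selected with probability $\min(1,W/\Lambda)$. If selected, it gets the weight $W^{(0)}=\max(W,\Lambda)$ and $m_0$ fresh measurements, which give an estimate $T^{(0)}$. Otherwise $W^{(0)}=0$.
\item If the unit is selected and $|T^{(0)}|\leq8\sqrt h$, it gets the weight $W^{(1)}=W^{(0)}$ and $m_1$ fresh measurements, which give an estimate $T^{(1)}$. Otherwise $W^{(1)}=0$.
\end{enumerate}
If all this would need more than $N/2$ measurements, we stop and put $\hat f=0$.

The other $\lfloor N/2\rfloor$ measurements are made on a single calibration unit. For $z=0,1$, we divide them into as many blocks of size $m_z$ as possible. Let $\widehat P_z$ be the empirical distribution of the block estimates, each minus the estimate based on all $\lfloor N/2\rfloor$ measurements.

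Let $w$ be a smooth function supported on $[4,5]$, with $\int w=1$ and $\int x^jw(x)dx=0$ for $1\leq j<r$. Write $w_h=h^{-1}w(\cdot/h)$ and define
\[
g_z(x)=\frac1n\sum_{i=1}^nW_i^{(z)}w_h(T_i^{(z)}-x),\qquad Q(P)=\sum_{j=0}^{r-1}(\delta_0-P)^{*j}.
\]
Let $\tilde\nu$ be the point of $[\kappa q,q]$ nearest to $\hat\nu_h$, computed from the same $n$ units. With $I_0=(\sqrt h,\infty)$ and $I_1=[0,\sqrt h]$, we set
\begin{equation}
\label{fhat}
\hat f(x)=\tilde\nu^{-1}\,\big(Q(\widehat P_z)*g_z\big)(x),\quad x\in I_z.
\end{equation}
On $-I_z$ we use the same formula with $w(-\cdot)$ in place of $w$. The kernel thus always looks away from the atom, and $Q$ removes the bias caused by the remaining measurement error.

\begin{thm}
\label{upf}
Under Condition \ref{loc}, the estimator \eqref{fhat} satisfies
\[
\sup_{\Theta_q(\alpha)}\ex\|\hat f-f\|^2\lesssim N^{-2\alpha/(2\alpha+\gamma+1)}+M^{-2\alpha/(2\alpha+\gamma)}.
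\]
\end{thm}

Neither of these two rates can be improved by any design.

\begin{thm}
\label{low}
Under Condition \ref{hell}, for every sequential design and all estimators $\widetilde p$ and $\widetilde f$,
\begin{align}
\sup_{\Theta_q(\alpha)}\ex[(\widetilde p-p)^2]&\gtrsim q^2M^{-(2\alpha+1)/(2\alpha+\gamma)},\label{lowp}\\
\sup_{\Theta_q(\alpha)}\ex\|\widetilde f-f\|^2&\gtrsim N^{-2\alpha/(2\alpha+\gamma+1)}+M^{-2\alpha/(2\alpha+\gamma)}.\label{lowf}
\end{align}
\end{thm}

\begin{rem}
For $q=1$, the first term in \eqref{lowf} is what one expects from a kernel estimator based on $h^{-\gamma}$ replicates per unit. The main point of Theorem \ref{upf} is that this term does not involve $q$, and that it dominates whenever $q\geq N^{-1/(2\alpha+\gamma+1)}$. In this range $f$ is estimated at the same rate as if there were no atom, although almost all units may be null. The second term comes from the neighbourhood of the atom. \qed
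\end{rem}

The next theorem shows what is lost with simpler designs.

\begin{thm}
\label{fixed}
(i) Under Condition \ref{hell}, every fixed design and every estimator satisfy
\[
\sup_{\Theta_q(\alpha)}\ex\|\widetilde f-f\|^2\gtrsim M^{-2\alpha/(2\alpha+\gamma+1)}.
\]

(ii) Let $Z$ be standard normal, $N\geq3$ and $M\geq\log N$. With the infimum taken over fixed designs and estimators,
\[
\inf\sup_{\Theta_q(\alpha)}\ex[(\widetilde p-p)^2]\asymp q^2(\log N/M)^{(2\alpha+1)/(2\alpha+2)}.
\]

(iii) Let $Z$ be standard normal. With the infimum taken over balanced designs and estimators,
\[
\inf\sup_{\Theta_1(\alpha)}\ex[(\widetilde p-p)^2]\asymp N^{-(2\alpha+1)/(2\alpha+3)}.
\]
The upper bounds in (ii) and (iii) do not use the restriction $1-p\geq\kappa q$.
\end{thm}

In Theorem \ref{upp} the data collection itself depends on $\alpha$. If $\alpha$ is unknown, one might expect to pay two logarithmic factors: one for dividing the budget among the candidate bandwidths, and the usual one for adaptive estimation of a linear functional \citep{lepski,bl}. In fact a sequential design pays only one. Write $\vartheta(\alpha)=(2\alpha+1)/(2\alpha+\gamma)$.

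\begin{thm}
\label{adapt}
Let $1/2<\alpha_0<r$.

(i) Under Condition \ref{loc}, for $M\geq2$ there are a sequential design and an estimator $\hat p$, not depending on $\alpha$, such that uniformly in $\alpha\in[\alpha_0,r]$,
\[
\sup_{\Theta_q(\alpha)}\ex[(\hat p-p)^2]\lesssim q^2(\log M/M)^{\vartheta(\alpha)}.
\]

(ii) Assume Condition \ref{hell}, and let $\alpha_0\leq\alpha<\alpha'\leq r$ and $C_0>0$. There are $c>0$ and $M_0$ such that the following holds for $M\geq M_0$. If a sequential design and an estimator have maximal risk at most $C_0q^2(\log M/M)^{\vartheta(\alpha')}$ over $\Theta_q(\alpha')$, then their maximal risk over $\Theta_q(\alpha)$ is at least $cq^2(\log M/M)^{\vartheta(\alpha)}$.
\end{thm}

Our last result concerns the question whether there is an atom at all. Consider testing $p=0$ against $p\geq p_0$, with $f\in\Sigma(\alpha,K)$ unknown under both hypotheses. The risk of a test is the sum of its two maximal error probabilities.

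\begin{thm}
\label{detect}
For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following properties.

(i) Under Condition \ref{loc}, if $p_0\geq C_\varepsilon N^{-1/\gamma}$, then some sequential design and test have risk at most $\varepsilon$.

(ii) Under Condition \ref{hell}, if $p_0\leq c_\varepsilon N^{-1/\gamma}$, then every sequential design and test have risk at least $1-\varepsilon$.

(iii) If $Z$ is standard normal and $p_0\leq c_\varepsilon N^{-(2\alpha+1)/(4\alpha+4)}$, then every fixed design and test have risk at least $1-\varepsilon$.
\end{thm}

Under normal errors, a sequential design therefore detects an atom at the parametric rate $N^{-1/2}$, and no fixed design does.

\begin{rem}
The designs for estimation are given $q$ and $K$. We do not treat adaptation to these constants, or adaptation to $\alpha$ in the estimation of $f$. We also do not determine the minimax rates for $\alpha\leq1/2$ or for $\gamma\leq1$. The latter case includes error densities with jumps. \qed
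\end{rem}

\section{Proofs}
\label{proofs}

We write $\ex_y$ for the expectation given $Y=y$, and put $\eta=(qh)^{r+2}$. We often use the following consequence of \eqref{tail}:
\begin{equation}
\label{mom}
\ex[\min(|\widehat Y_m-Y|,1)^j]\lesssim m^{-j/\gamma},\quad j=1,2,3.
\end{equation}
In the upper bounds for estimation we may assume that $M$ exceeds a large constant, since otherwise $\hat p=1$ and $\hat f=0$ attain the stated rates.

\begin{proof}[Proof of Theorem \ref{upp}]
For later use, we allow any $h$ with $M^{-1/(1+\gamma)}\leq h\leq1$. Put $\mu_h=\ex[W\psi_h(T_\ell)]$. We will show that
\begin{equation}
\label{bv}
|\mu_h-\nu|\lesssim qh^{\alpha+1/2},\qquad \ex[(\hat\nu_h-\mu_h)^2]\lesssim q^2h^{1-\gamma}/M.
\end{equation}
The theorem follows by inserting $h=M^{-1/(2\alpha+\gamma)}$.

Since $\psi_h$ vanishes on $[-2h,2h]$, integrating out the mark $U$ gives $\mu_h=\ex[\psi_h(T_\ell)]$. Let $\mathcal E$ be the event in Lemma \ref{screen}. On $\mathcal E$, the inequality $\ell<L$ implies $|Y|\geq4h$. It then also implies $|T_L|\geq3h$, so that $\psi_h(T_\ell)=1=\psi_h(T_L)$. Moreover, $\psi_h(T_L)=0$ on $\mathcal E\cap\{Y=0\}$. Hence
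\[
\mu_h=\ex[\psi_h(T_L)]+O(\eta)=\nu-\nu\,\ex[u((V+\xi_L)/h)]+O(\eta).
\]
By Fourier inversion and the Cauchy--Schwarz inequality,
\begin{equation}
\label{ubias}
|\ex[u((V+\xi_L)/h)]|\leq\frac h{2\pi}\int|\phi_u(ht)\phi_f(t)|dt\leq h^{\alpha+1/2}\left(K\int\frac{|\phi_u(t)|^2}{|t|^{2\alpha}}dt\right)^{1/2}.
\end{equation}
The last integral is finite, because $|\phi_u(t)|\lesssim|t|^r$ and $u$ is square integrable. This proves the first bound in \eqref{bv}.

Next we check the budget. By Lemma \ref{screen} (c) and the choice of a small $c_*$, the expected total cost of the $n$ units is at most $N/8$. Our range of $h$ gives $Nh^\gamma\geq N^{1/3}$ and $\lambda\lesssim\log N$. One unit therefore costs at most $2^{L+1}\leq4\lambda h^{-\gamma}\leq b$, where $b=CN^{5/6}$. If $S$ denotes the total cost without the stopping provision, then $\ex[e^{S/b}]\leq\exp((e-1)\ex[S]/b)$. Consequently,
\begin{equation}
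\label{over}
\pr(S>N/2)\leq e^{-N/(4b)}\lesssim1/N.
\end{equation}

Without the stopping provision, $\hat\nu_h$ is an average of $n\asymp N/\Lambda$ i.i.d.\ terms with mean $\mu_h$. By Lemma \ref{screen} (b), its variance is at most $Cq\Lambda/n\lesssim q^2h^{1-\gamma}/M$. The event $\{S>N/2\}$ adds at most $\mu_h^2\pr(S>N/2)\lesssim q^2/N$ to the mean square error. This proves the second bound in \eqref{bv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upf}]
Write $T^{(z)}=Y+\zeta^{(z)}$, and let $P_z$ be the law of $\zeta^{(z)}$. This error is independent of $(Y,W^{(z)})$. The selection step satisfies $\ex[W^{(0)}|W]=W$ and $\ex[(W^{(0)})^2|W]\leq W^2+\Lambda W$. Lemma \ref{screen} gives $\ex[W]\lesssim q$ and $\ex[W^2]\lesssim q\Lambda$. Therefore $\ex[(W^{(z)})^2]\lesssim q\Lambda$. With $d(y)=\ex_y[W]$, the functions $e_z(y)=\ex_y[W^{(z)}]$ take values in $[0,1]$ and are given by
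\[
e_0(y)=d(y),\qquad e_1(y)=d(y)\,\pr(|y+\zeta^{(0)}|\leq8\sqrt h).
\]

A unit is selected with probability at most $Cq/\Lambda$. It receives the $m_1$ further measurements with probability at most $Cq\sqrt h/\Lambda$, because $d(0)\lesssim\eta$ and $V+\zeta^{(0)}$ has a bounded density. Its expected cost is thus at most $C(\Lambda+qh^{-\gamma}/\Lambda)$. Since $h\geq M^{-1/(1+\gamma)}$, we also have $m_1\lesssim N^{5/6}$. So \eqref{over} holds again, and the stopping provision adds at most $C/N\lesssim h^{2\alpha}$ to the risk. We ignore it from now on. By \eqref{hf},
\begin{equation}
\label{varf}
\frac{q\Lambda}{nh}\lesssim q^2\left(\frac1{Mh^\gamma}+\frac1{Nh^{\gamma+1}}\right)\lesssim q^2h^{2\alpha}.
\end{equation}

The proof of Theorem \ref{upp} and \eqref{varf} give $\ex[(\tilde\nu-\nu)^2]\lesssim q^2h^{2\alpha}$. Since $\tilde\nu\geq\kappa q$, and the negative half-line is treated symmetrically, it suffices to show that
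\begin{equation}
\label{goal}
\ex\int_{I_z}\big(Q(\widehat P_z)*g_z-\nu f\big)^2\lesssim q^2h^{2\alpha},\quad z=0,1.
\end{equation}

We first replace $\widehat P_z$ by $P_z$. The measure $\widehat P_z$ is the empirical law of at least $cN/m_1$ independent copies of $\zeta^{(z)}$, shifted by the error $\xi$ of the overall estimate for the calibration unit. By \eqref{mom}, $\ex[\min(2,|t\xi|)^2]\lesssim(1+t^2)/N$. Hence
\[
\ex|\phi_{\widehat P_z}(t)-\phi_{P_z}(t)|^2\lesssim\frac{m_1+t^2}N\lesssim\frac{1+h^2t^2}{Nh^{\gamma+1}}\leq h^{2\alpha}(1+h^2t^2).
\]
On the other hand,
\[
\ex|\phi_{g_z}(t)|^2\lesssim|\phi_w(ht)|^2\left(q^2|\phi_{e_zf}(t)|^2+\eta^2+q\Lambda/n\right).
\]
The function $(1+t^2)|\phi_w(t)|^2$ is bounded and integrable, and $\|e_zf\|\leq\|f\|$. By \eqref{varf} it follows that $\int(1+h^2t^2)\ex|\phi_{g_z}(t)|^2dt\lesssim q^2$. The polynomial defining $Q$ is Lipschitz on the unit disc, and $\widehat P_z$ is independent of $g_z$. Parseval's identity now gives
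\[
\ex\|Q(\widehat P_z)*g_z-Q(P_z)*g_z\|^2\lesssim q^2h^{2\alpha}.
\]

The signed measure $Q(P_z)$ has total variation at most $2^r$. The integrated variance of $Q(P_z)*g_z$ is therefore at most $Cq\Lambda/(nh)\lesssim q^2h^{2\alpha}$.

It remains to bound the bias. We have
\[
Q(P_z)*P_z=\delta_0-(\delta_0-P_z)^{*r}=\sum_{j=1}^r\beta_jP_z^{*j},\qquad \beta_j=(-1)^{j-1}\binom rj.
\]
Let $\zeta_j$ have the law $P_z^{*j}$ and be independent of $V$. Then $\ex[Q(P_z)*g_z]=R_1+\nu R_2-\nu R_3$, where
\begin{align*}
R_1(x)&=p\,e_z(0)\sum_j\beta_j\ex[w_h(\zeta_j-x)],\\
R_2(x)&=\sum_j\beta_j\ex[w_h(V+\zeta_j-x)],\\
R_3(x)&=\sum_j\beta_j\ex[(1-e_z(V))w_h(V+\zeta_j-x)].
\end{align*}
By Lemma \ref{screen} (a), $\|R_1\|\lesssim\eta h^{-1/2}\leq qh^\alpha$.

The Fourier transform of $R_2$ is $\phi_f(t)\phi_w(-ht)\{1-(1-\phi_{P_z}(t))^r\}$. Here $|\phi_w(-ht)-1|\lesssim\min(1,|ht|^r)$. By \eqref{mom}, we also have $|1-\phi_{P_z}(t)|\lesssim\min(1,h(1+|t|))$. Since $r\geq\alpha$, we obtain $\|R_2-f\|\lesssim h^\alpha$.

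Finally, Minkowski's inequality bounds the $L_2(I_z)$-norm of $R_3$ by
\[
Ch^{-1/2}\max_{j\leq r}\ex\left[(1-e_z(V))1_{[V+\zeta_j\in I_z+[4h,5h]]}\right].
\]
Let $z=0$. By \eqref{tail}, $|\zeta_j|\leq\sqrt h$ outside an event of probability at most $Ce^{-c/\sqrt h}$. When this inequality holds, the indicator forces $V\geq4h$, and so $1-e_0(V)\lesssim\eta$. Now let $z=1$. Then $|\zeta_j|\leq h$ outside an event of probability at most $Ce^{-c/\sqrt h}$. When this inequality holds, the indicator forces $3h\leq V\leq7\sqrt h$, and so $1-e_1(V)\lesssim\eta+\pr(|\zeta^{(0)}|>\sqrt h)$. In both cases the norm is at most $Ch^{-1/2}(\eta+e^{-c/\sqrt h})\lesssim h^\alpha$. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Let $f_0$ be a smooth, even, compactly supported density that equals a constant $c_0>0$ on $[-2,2]$. After a dilation we may assume that $\|f_0\|\leq1/2$ and $\|f_0\|_r^2\leq K/8$. Then $\|f_0\|_\alpha\leq\sqrt K/2$ for every $\alpha\leq r$. Let $v$ be a smooth density supported on $[0,1]$, and put $v_h=h^{-1}v(\cdot/h)$ and $c_1=\min(c_0/\|v\|_\infty,1/4)$. For $h\leq1$ we have $\|v_h\|\geq h^{-1/2}$ and $\|v_h\|_\alpha\lesssim h^{-\alpha-1/2}$. Below, $\tau>0$ is a sufficiently small constant.

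We first move a little mass from the atom to its neighbourhood. With $\Delta=\tau qh^{\alpha+1/2}$, consider two laws of $Y$:
\begin{equation}
\label{two}
F_0=(1-q/2)\delta_0+(q/2)f_0,\qquad F_1=F_0+\Delta(v_h-\delta_0).
\end{equation}
The continuous component of $F_1$ has the density $f_1=(qf_0/2+\Delta v_h)/(q/2+\Delta)$, and $\|f_1\|_\alpha\leq\sqrt K/2+C\tau$. So both laws correspond to points of $\Theta_q(\alpha)$. Their atoms differ by $\Delta$, and
\[
\|f_1-f_0\|\geq(\Delta/q)\|v_h-f_0\|\geq\tau h^\alpha/2.
\]

Put $\rho=c_1qh$ and $\rho'=\rho+2\Delta$. Since $\alpha>1/2$, we have $2\Delta\leq\rho/4$. By the choice of $c_1$ there is a probability measure $R$ such that
\[
F_0=\tfrac12\{(1-\rho)\delta_0+\rho v_h\}+\tfrac12R,\qquad F_1=\tfrac12\{(1-\rho')\delta_0+\rho'v_h\}+\tfrac12R.
\]
We may therefore generate a unit as follows. With probability $1/2$ it gets an active label $(0,y)$, where $y$ has the density $v_h$. Its effect is then $y$ with probability $\rho$ or $\rho'$, and zero otherwise. With the remaining probability its effect is drawn from $R$. Let $\pr_0$ and $\pr_1$ be the resulting laws of the data. Lemma \ref{info} gives
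\begin{equation}
\label{kltwo}
\max\{\KL(\pr_0,\pr_1),\KL(\pr_1,\pr_0)\}\lesssim\frac{\Delta^2}\rho h^\gamma N\lesssim\tau^2Mh^{2\alpha+\gamma}.
\end{equation}
Take $h=M^{-1/(2\alpha+\gamma)}$. The two-point method \citep[Theorem 2.2]{tsyb} then yields \eqref{lowp} and the second term in \eqref{lowf}.

For the first term in \eqref{lowf}, let $J=\lceil N^{1/(2\alpha+\gamma+1)}\rceil$ and $h=1/J$. For $j=1,\ldots,J$ put $v^j=v_h(\cdot-(2j-2)h)$ and $\bar v^j=v^j(\cdot-h)$. These densities are supported on nonoverlapping subintervals of $[0,2]$. For $\omega\in\{0,1\}^J$, let $\nu=q/2$ and
\[
f_\omega=f_0+\tau h^{\alpha+1}\sum_{j=1}^J\omega_j(\bar v^j-v^j).
\]
The perturbation has $L_2$-norm at most $C\tau h^\alpha$, and its $r$th derivative has $L_2$-norm at most $C\tau h^{\alpha-r}$. Since $|t|^{2\alpha}\leq h^{-2\alpha}(1+|ht|^{2r})$, its norm $\|\cdot\|_\alpha$ is at most $C\tau$. For small $\tau$ the function $f_\omega$ is also nonnegative, so $f_\omega\in\Sigma(\alpha,K)$.

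With probability $\nu c_1h$, give a unit a label $(y,y+h)$ of type $j$, where $y$ has the density $v^j$. Its effect is then $y+h$ with probability $1/2+\omega_j\tau h^\alpha/c_1$, and $y$ otherwise. The remaining mass, $p\delta_0+\nu\{f_0-c_1h\sum_j(v^j+\bar v^j)/2\}$, is nonnegative and does not depend on $\omega$. Let $N_j$ be the number of measurements made on units of type $j$, and let $\omega^j$ be $\omega$ with its $j$th coordinate changed. Applying Lemma \ref{info} with type $j$ as the active labels, we obtain
\begin{equation}
\label{klcube}
\frac1J\sum_{j=1}^J\KL(\pr_\omega,\pr_{\omega^j})\lesssim\tau^2h^{2\alpha+\gamma+1}\,\ex_\omega\sum_{j=1}^JN_j\leq\tau^2h^{2\alpha+\gamma+1}N\leq\tau^2.
\end{equation}
By Pinsker's and Jensen's inequalities, the total variation distance between $\pr_\omega$ and $\pr_{\omega^j}$, averaged over $\omega$ and $j$, is at most $1/2$.

On the $j$th cell, the two possible forms of $f_\omega$ are at squared $L_2$-distance at least $2\tau^2h^{2\alpha+1}$. Any estimator determines a guess of $\omega_j$, namely the nearer of the two forms, and a wrong guess costs at least a quarter of this squared distance. Averaged over $\omega$ and $j$, the probability of a wrong guess is at least $1/4$. As in Assouad's lemma, the average risk is thus at least $J\tau^2h^{2\alpha+1}/8=\tau^2h^{2\alpha}/8$.
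\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
(i) A fixed design is independent of the labels. In \eqref{klcube} we therefore have $\ex_\omega\sum_jN_j\leq\nu c_1N\leq M$. The preceding argument applies with $J=\lceil M^{1/(2\alpha+\gamma+1)}\rceil$.

(ii) Let $h=(\log N/M)^{1/(2\alpha+2)}$. For the lower bound we use the pair \eqref{two}, and condition on the seed. Consider a unit with an active label $(0,y)$ that is measured $m$ times. Let $L_0$ and $L_1$ be the densities of its measurements when its effect is $0$ and $y$, and let $x$ be the posterior probability of the latter. Then $\ex[(x-\rho)^2]\leq\ex[x]=\rho$, and
\begin{equation}
\label{gauss}
\ex[(x-\rho)^2]=\rho^2(1-\rho)^2\int\frac{(L_1-L_0)^2}{(1-\rho)L_0+\rho L_1}\leq\rho^2(e^{mh^2}-1).
\end{equation}
Use the first bound if $mh^2\geq\log(1/\rho)$. Otherwise use the second bound and the convexity of the exponential function. In both cases $\ex[(x-\rho)^2]\leq\rho mh^2/\log(1/\rho)$. Since $1/(qh)\geq(N/\log N)^{1/(2\alpha+2)}$ and $\rho\leq qh/4$, we have $\log(1/\rho)\gtrsim\log N$. Inequality \eqref{klpost} now gives
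\[
\KL(\pr_0,\pr_1)\lesssim\frac{\Delta^2h^2N}{\rho\log N}\lesssim\tau^2,
\]
and the lower bound follows.

For the upper bound we use a multilevel estimator in the manner of \citet{giles}. We may assume that $M/\log N$ is large. Let $h_j=2^{-j}$, and let $J$ be the least integer with $h_J\leq h$. Let $\bar X_j$ be the mean of $\lceil2h_j^{-2}\log N\rceil$ measurements of a unit, so that $\pr(|\bar X_j-Y|>h_j)\leq2/N$. Put $D_0=\psi_{h_0}(\bar X_0)$ and, for $j\geq1$,
\[
D_j=\psi_{h_j}(\bar X_j)-\psi_{h_{j-1}}(\bar X_{j-1}),
\]
where both means come from the same unit. Outside an event of probability at most $4/N$, the variable $D_j$ vanishes if $Y=0$. For $j\geq1$ it also vanishes there if $|Y|\geq8h_j$. Since $1/N\leq qh^{2\alpha+2}$, it follows that $\ex[D_j^2]\lesssim qh_j$.

Average $D_j$ over $n_j=\lfloor cNh^{1/2}h_j^{3/2}/\log N\rfloor\geq1$ units, using different units for different $j$, and estimate $\nu$ by the sum of these averages. The cost is at most $C\sum_jn_jh_j^{-2}\log N\leq N$ if $c$ is small. The expectation is $\ex[\psi_{h_J}(\bar X_J)]=\nu+O(qh^{\alpha+1/2})$, by the argument leading to \eqref{ubias}. The variance is at most $C\sum_jqh_j/n_j\lesssim q\log N/(Nh)=q^2h^{2\alpha+1}$.

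(iii) Let $h=N^{-1/(2\alpha+3)}$ and $q=1$. If $mh^2\leq1$, then \eqref{gauss} and \eqref{klpost} give $\KL(\pr_0,\pr_1)\lesssim\Delta^2Nh^2=\tau^2$ for the pair \eqref{two}. If $mh^2>1$, then $n\leq h^{-(2\alpha+1)}$. In that case the parameters $(1/2,f_0)$ and $(1/2-\Delta,f_0)$ are at divergence at most $Cn\Delta^2\lesssim\tau^2$, even if the effects are observed exactly. Either way the risk is at least $ch^{2\alpha+1}$.

For the upper bound, take $m=\lceil h^{-2}\rceil$ and $n=\lfloor N/m\rfloor$. With $\bar X$ the mean of the measurements of a unit, average the bounded variable $2\int_{1/2}^1e^{t^2/2}\cos(t\sqrt m\bar X)dt$ over the units. This is an estimator of the type studied by \citet{ges}. Its variance is at most $C/n\lesssim h^{2\alpha+1}$. Its bias is at most $2\int_{1/2}^1|\phi_f(t\sqrt m)|dt\lesssim h^{\alpha+1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
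(i) Put $R=\lceil32\log M\rceil$, $N'=\lfloor N/(2R+1)\rfloor$ and $M'=N'q\asymp M/\log M$. Let $h_j=2^{-j}$, and let $J$ be the largest integer with $h_J\geq(M')^{-1/(1+\gamma)}$. Then $J\leq R/4$. A \emph{run at level $j$} computes $\hat\nu_{h_j}$ from new units with the budget $N'$. We write $\mu_j$ for $\mu_{h_j}$.

The constants in \eqref{bv} can be chosen uniformly in $\alpha\in[\alpha_0,r]$, because $\Sigma(\alpha,K)\subset\Sigma(\alpha_0,2K)$. So there are constants $C_1$ and $C_2$ such that
\[
\ex[(\hat\nu_{h_j}-\mu_j)^2]\leq\sigma_j^2:=C_1q^2h_j^{1-\gamma}/M',\qquad|\mu_j-\nu|\leq C_2qh_j^{\alpha+1/2}.
\]

A \emph{trial at level $j\geq1$} consists of one run at level $j$ and one at level $j-1$. It is \emph{quiet} if the two results differ by at most $6\sigma_j$, and \emph{loud} otherwise. We start at level $J$ and perform trials at the current level. As soon as the quiet trials at this level outnumber the loud ones, we move down by one level. We stop on reaching level zero, or after $R$ trials in all. Let $\hat\jmath$ be the final level. We make one more run at level $\hat\jmath$ and take $1-\hat p$ to be the point of $[0,q]$ nearest to its result. At most $(2R+1)N'\leq N$ measurements are used.

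Let $j^*$ be the least $j$ with $C_2qh_j^{\alpha+1/2}\leq\sigma_j$. For large $M$ we have $1\leq j^*\leq J$, since $\alpha\geq\alpha_0>1/2$. Moreover, $\sigma_{j^*}^2\lesssim q^2(M')^{-\vartheta(\alpha)}$. Put $D_j=\mu_j-\mu_{j-1}$. A trial at level $j$ estimates $D_j$ with mean square error at most $4\sigma_j^2$.

For $j>j^*$ we have $|D_j|\leq2\sigma_j$. By Chebyshev's inequality, a trial at such a level is quiet with conditional probability at least $3/4$. If $\hat\jmath>j^*$, then all $R$ trials took place at such levels. Each completed level contributes one more quiet trial than loud ones, and the last level contributes no excess. So at most $(R+J)/2\leq5R/8$ trials were quiet. Comparison with a binomial distribution and Hoeffding's inequality give
\[
\pr(\hat\jmath>j^*)\leq e^{-R/32}\leq1/M.
\]
This event contributes at most $q^2/M$ to the risk.

If $|D_j|\geq12\sigma_j$, a trial at level $j$ is quiet with probability $a\leq16\sigma_j^2/D_j^2\leq1/9$. By the gambler's ruin formula, the probability of ever leaving that level is at most $a/(1-a)$. Hence, whatever the size of $D_j$,
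\[
D_j^2\,\pr(\hat\jmath<j)\leq144\sigma_j^2.
\]
On the event $\{\hat\jmath\leq j^*\}$, the error of $\hat p$ is at most
\[
|\hat\nu_{h_{\hat\jmath}}-\mu_{\hat\jmath}|+\sum_{j=1}^{j^*}|D_j|1_{[\hat\jmath<j]}+|\mu_{j^*}-\nu|.
\]
The last run uses new units, and the $\sigma_j$ grow geometrically. The root mean square of this expression on the event is therefore at most $2\sigma_{j^*}+12\sum_{j\leq j^*}\sigma_j\lesssim\sigma_{j^*}$.

(ii) Use the pair \eqref{two} with $h=(\log M/M)^{1/(2\alpha+\gamma)}$. Then $\Delta^2=\tau^2q^2(\log M/M)^{\vartheta(\alpha)}$, and the law $F_0$ also corresponds to a point of $\Theta_q(\alpha')$. Since $\gamma>1$, the number $a=(\vartheta(\alpha')-\vartheta(\alpha))/2$ is positive. Let $E$ be the event that the estimator differs from $1-q/2$ by at least $\Delta/2$. By Markov's inequality, $\pr_0(E)\leq M^{-a}$ for large $M$. By \eqref{kltwo} and the data processing inequality,
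\[
a\,\pr_1(E)\log M-\log2\leq\KL(\pr_1,\pr_0)\leq C\tau^2\log M.
\]
For small $\tau$ and large $M$ this gives $\pr_1(E)\leq1/2$. The risk under $F_1$ is then at least $\Delta^2/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{detect}]
(i) Let $h=\tau p_0$, and let $L$ now be the least integer with $b_L\leq h$. Put $t_l=A_1b_l(L-l+1)$. A unit passes through the stages $l=0,\ldots,L$, with estimates $T_l$ as before. It is dropped as soon as $t_l\leq1$ and $|T_l|>t_l$. By \eqref{tail}, a unit with $Y=0$ is dropped with probability at most $\sum_{j\geq1}C\exp(-c(A_1j)^\gamma)$. We fix $A_1$ so that this is at most $1/2$.

We examine $n=\lceil2p_0^{-1}\log(2/\varepsilon)\rceil$ units. We reject $p=0$ if one of them survives all stages, or if the budget does not suffice. When $p\geq p_0$, the probability of acceptance is at most $(1-p_0/2)^n\leq\varepsilon/2$.

When $p=0$, each $T_l$ has a density bounded by $\|f\|_\infty$, so a unit survives stage $l$ with probability at most $Ct_l$. Its expected cost is therefore at most $1+C\sum_{l<L}2^lt_l\lesssim h^{1-\gamma}$, where we used $\gamma>1$. The probability of rejection is at most
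\[
Cnh+Cnh^{1-\gamma}/N\lesssim\log(2/\varepsilon)\left(\tau+\frac{\tau^{1-\gamma}}{Np_0^\gamma}\right).
\]
This is at most $\varepsilon/2$ if we first choose $\tau$ small and then $C_\varepsilon$ large.

(ii) We use a Hellinger version of the coupling argument of \citet[Lemma 2]{wang}. Let $V_i$ have the density $f_0$ from the proof of Theorem \ref{low}, and let $h=\tau N^{-1/\gamma}$. Compare $Y_i=V_i$ with $Y_i=\operatorname{sign}(V_i)\max(|V_i|-h,0)$. The second law has an atom $p=2c_0h\leq1/2$, and its continuous component has the density $f_0(|\cdot|+h)/(1-p)$. This density is smooth, because $f_0$ is constant on $[-2,2]$. Its norm $\|\cdot\|_r$ is at most $2\|f_0\|_r$, so it belongs to $\Sigma(\alpha,K)$.

Given the $V_i$, the seed and the past, the two laws of the next measurement have Hellinger affinity at least $1-d_1h^\gamma/2$. By induction, the two laws of all the data have affinity at least $1-Nd_1h^\gamma/2$. Their total variation distance is thus at most $(d_1\tau^\gamma)^{1/2}$, which is below $\varepsilon$ for small $\tau$.

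(iii) Let $h=N^{-1/(2\alpha+2)}$ and $\Delta=\tau h^{\alpha+1/2}$. Compare the laws $f_0$ and $f_0+\Delta(\delta_0-v_h)$. For small $\tau$, the second is a probability distribution with the atom $\Delta$ and a continuous component in $\Sigma(\alpha,K)$. For a unit measured $m$ times, the mean is sufficient. Let $\varphi_b$ be the centred normal density with standard deviation $b=m^{-1/2}$. The $\chi^2$-divergence between the two laws of the mean is
\[
\Delta^2\int\frac{(\varphi_b-v_h*\varphi_b)^2}{f_0*\varphi_b}.
\]
For $|y|\leq1$, restricting the convolution to $[y-b,y+b]$ shows that $f_0*\varphi_b\gtrsim b\,\varphi_b(\cdot-y)$. By Jensen's inequality, the integral is therefore always at most $C/b$. If $h\leq b$, it is also at most $Cb^{-1}(e^{h^2/b^2}-1)$. For every $m$ it is thus at most $Ch/b^2=Chm$. Conditioning on the seed and summing over the units, we bound the Kullback--Leibler divergence by $C\Delta^2hN=C\tau^2$. Pinsker's inequality completes the proof.
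\end{proof}

\appendix
\section*{Appendix A}

The first lemma is an equivariant form of a classical argument, cf.\ \citet{lecam}.

\begin{lem}
\label{lecam}
If $H^2(\theta)$ is of exact order $|\theta|^\gamma$ as $\theta\to0$, then Conditions \ref{loc} and \ref{hell} hold.
\end{lem}

\begin{proof}
Condition \ref{hell} follows from $H^2\leq2$. Choose $a$ with $\pr(|Z|>a)\leq1/8$. The function $H$ is continuous, and it is positive away from zero because a probability density cannot be periodic. Hence $H^2(\theta)\geq c|\theta|^\gamma$ for $|\theta|\leq2a+2$.

Take $S_1(x)=x$. For $m\geq2$, let $X_1,\ldots,X_m$ be the measurements. Given $Z_1$, the differences $X_j-X_1$, $j\geq2$, are i.i.d.\ with the density $k(\cdot-\theta)$, where $\theta=-Z_1$. Let $\hat\theta$ be the smallest maximiser of their likelihood over the grid $\delta\mathbb Z\cap[-a-1,a+1]$, where $\delta=\tau m^{-1/\gamma}$. The estimate $S_m=X_1+\hat\theta$ is equivariant, and its error is $\hat\theta-\theta$.

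Suppose that $|\theta|\leq a$, and let $\theta_0$ be a nearest grid point. Replacing $\theta$ by $\theta_0$ changes the law of the differences by at most $(md_1\delta^\gamma)^{1/2}\leq1/16$ in total variation, if $\tau$ is small. Under $\theta_0$, Markov's inequality for the square root of the likelihood ratio gives
\[
\pr(\hat\theta=\theta_0+j\delta)\leq(1-H^2(j\delta)/2)^{m-1}\leq\exp(-c\tau^\gamma|j|^\gamma/4).
\]
The sum of these bounds over $|j|\geq j_0$ is at most $1/16$ for a large constant $j_0$. Altogether, $|\hat\theta-\theta|\leq(j_0+1)\delta$ with probability at least $3/4$.
\end{proof}

The next construction is adapted from \citet{dllo}.

\begin{lem}
\label{boost}
Under Condition \ref{loc} there are equivariant estimates $\widehat Y_m$ that satisfy \eqref{tail}, with constants depending only on $B$ and $\gamma$.
\end{lem}

\begin{proof}
For $1\leq j\leq m$, form $j$ disjoint blocks of size $\lfloor m/j\rfloor\geq m/(2j)$. Take the lower median of the corresponding estimates $S_{\lfloor m/j\rfloor}$, and let $\mathcal I_j$ be the closed interval of radius $r_j=B(2j/m)^{1/\gamma}$ around it. By Hoeffding's inequality, $\pr(Y\notin\mathcal I_j)\leq e^{-j/8}$. Let $\widehat Y_m$ be the midpoint of $\bigcap_{i\geq j}\mathcal I_i$, for the least $j$ that makes this set nonempty. This estimate is equivariant, so its error is independent of $Y$.

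If $Y\in\mathcal I_i$ for all $i\geq j$, then $\widehat Y_m\in\mathcal I_j$. Hence $\pr(|\widehat Y_m-Y|>2r_j)\leq9e^{-j/8}$. Given $x$, take $j=\lfloor m\min\{1,(x/(2B))^\gamma/2\}\rfloor$. If $j=0$, the bound is trivial.
\end{proof}

\begin{lem}
\label{screen}
Assume \eqref{tail}, $f\in\Sigma(\alpha,K)$ and $1-p\leq q$. Let $\mathcal E$ be the event that $|\xi_l|\leq a_l$ for all $l\leq L$ with $a_l\leq1$. If the constant $A$ is large enough, then $2^{3L}\pr(\mathcal E^c)\lesssim\eta$, and the following statements hold.

(a) The function $d(y)=\ex_y[W]$ takes values in $[0,1]$. It satisfies $d(0)\lesssim\eta$, and $1-d(y)\lesssim\eta$ for $|y|\geq3h$.

(b) $\ex[W^2]\lesssim q\Lambda$.

(c) The expected number of measurements used to screen one unit is at most $C\Lambda$.
\end{lem}

\begin{proof}
We have $2^L\leq2\lambda h^{-\gamma}$, and \eqref{tail} gives $\pr(\mathcal E^c)\leq C(L+1)e^{-c\lambda}$. Thus $2^{3L}\pr(\mathcal E^c)\lesssim h^{-8}\lambda^4e^{-c\lambda}\lesssim\eta$ for large $A$. The function $G$ is nondecreasing, and
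\begin{equation}
\label{doubling}
G(ax)\leq a^3G(x)\quad\text{for }a\geq1.
\end{equation}
In particular, $1/\Pi_\ell\leq1/G(b_L)\leq2^{3L}$. We write $\bar y=\min(|y|,1)$.

(a) Integrating out $U$ shows that $d(y)$ is the probability, given $Y=y$, that $|T_\ell|\geq2h$. If $|y|<h$, then on $\mathcal E$ we have $\ell=L$ and $|T_L|<2h$. If $|y|\geq3h$, then on $\mathcal E$ either $\ell<L$ and $|T_\ell|\geq4h$, or $\ell=L$ and $|T_L|\geq2h$.

(b) We have $\ex_y[W^2]=\ex_y[\Pi_\ell^{-1}1_{[|T_\ell|\geq2h]}]$. For $|y|<h$ this is at most $2^{3L}\pr(\mathcal E^c)\lesssim\eta$. For $|y|\geq h$ we use
\[
\Pi_\ell^{-1}\leq\max_{l<L}1/G(b_l+|T_l|).
\]
By \eqref{doubling}, the $l$th term is at most $8/G(\bar y)$, unless $b_l<\bar y/2$ and $|\xi_l|>\bar y/2$. In that case it is at most $(\bar y/b_l)^3/G(\bar y)$. Therefore, by \eqref{tail},
\[
\ex_y[W^2]\leq\frac1{G(\bar y)}\left(8+C\sum_{l:\,b_l<\bar y/2}(\bar y/b_l)^3e^{-c(\bar y/b_l)^\gamma}\right)\lesssim\bar y^{-s}.
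\]
The sum is bounded because $(b_l)$ is a geometric sequence. Since $f$ is bounded and $s>1$, we get $\ex[W^2]\lesssim\eta+q\int_{|y|\geq h}\bar y^{-s}f(y)dy\lesssim qh^{1-s}$.

(c) Given $Y=y$, the expected cost is $\sum_l2^l\ex_y[\Pi_l1_{[l\leq\ell]}]$. For $l\geq1$, \eqref{doubling} gives
\[
\Pi_l\leq8G(b_{l-1}+|\xi_{l-1}|)+8G(\bar y).
\]
Since $G$ is constant on $[1,\infty)$, it follows from \eqref{doubling} and \eqref{mom} that $\ex[G(b_l+|\xi_l|)]\lesssim G(b_l)$. As $s<\gamma<3$,
\[
\sum_{l\geq0}2^lG(b_l)=\sum_{b_l\geq h}b_l^{s-\gamma}+h^{s-3}\sum_{b_l<h}b_l^{3-\gamma}\lesssim h^{s-\gamma}=\Lambda.
\]
The expected cost given $Y=y$ is thus at most $C\Lambda+CG(\bar y)\ex_y[2^\ell]$. The second term vanishes for $y=0$.

If $|y|\geq8h$, then on $\mathcal E$ the index $\ell$ is at most the first $l$ with $a_l\leq\bar y/4$, so that $2^\ell\lesssim\lambda\bar y^{-\gamma}$. If $0<|y|<8h$, the same bound follows from $\ell\leq L$. The complement of $\mathcal E$ contributes at most $C\eta$ to $\ex_y[2^\ell]$. Since $G(\bar y)\leq\bar y^s$ and $\gamma-s\leq1/2$, the second term has mean at most
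\[
Cq\lambda\int\bar y^{s-\gamma}f(y)dy\lesssim q\log\frac e{qh}\lesssim1+\log\frac1h\lesssim\Lambda.\qedhere
\]
\end{proof}

The last lemma bounds the information that any sequential design can gather. Suppose that the units carry i.i.d.\ labels, whose law is the same under two models $\pr$ and $\pr'$. Some labels are called \emph{active}. An active label specifies a pair $(y_0,y_1)$ with $|y_1-y_0|\leq h$. Given such a label, the effect is $y_1$ with probability $\rho$ under $\pr$ and with probability $\rho'$ under $\pr'$, and it is $y_0$ otherwise. Given any other label, the effect has the same law under both models. We may assume that only the units $1,\ldots,N$ are ever measured.

\begin{lem}
\label{info}
Assume Condition \ref{hell}, $0<\rho<1$ and $|\rho'-\rho|\leq\min(\rho,1-\rho)/2$. Take any sequential design. For a unit $i$ with an active label, let $x_i$ be the posterior probability under $\pr$ that its effect is $y_1$, given the labels, the seed and all the measurements. Let $N_{\rm act}$ be the number of measurements made on units with active labels. Then the laws of the data satisfy
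\begin{align}
\KL(\pr,\pr')&\leq\frac{(\rho'-\rho)^2}{\rho^2(1-\rho)^2}\,\ex\sum_{i\ \rm active}(x_i-\rho)^2\label{klpost}\\
&\leq\frac{16d_1(\rho'-\rho)^2}{\rho(1-\rho)^2}\,h^\gamma\,\ex[N_{\rm act}],\label{klbudget}
\end{align}
where the expectations are taken under $\pr$.
\end{lem}

\begin{proof}
Adding the labels and the seed to the data can only increase the divergence, so we condition on them. The choice of the next unit is then a function of the past measurements. The density of the data is therefore a product over the units of their individual mixture likelihoods, and the effects remain independent a posteriori at every step. It follows that
\[
\frac{d\pr'}{d\pr}=\prod_{i\ \rm active}\left(\frac{\rho'}\rho x_i+\frac{1-\rho'}{1-\rho}(1-x_i)\right)=\prod_{i\ \rm active}(1+u_i),\qquad u_i=\frac{(\rho'-\rho)(x_i-\rho)}{\rho(1-\rho)}.
\]
Here $|u_i|\leq1/2$, so $-\log(1+u_i)\leq-u_i+u_i^2$. Since $\ex[x_i]=\rho$, we obtain \eqref{klpost}.

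For \eqref{klbudget} we use the potential
\[
\Phi(x)=\frac{(x-\rho)^2}{x+\rho}=x-3\rho+\frac{4\rho^2}{x+\rho}.
\]
It vanishes at $\rho$, and $\Phi(x)\geq(x-\rho)^2/2$ on $[0,1]$. We follow the sum of the potentials of the current posterior probabilities through the experiment. A measurement changes only the term belonging to the measured unit.

Suppose that an active unit with the current posterior probability $x$ is measured. If $x=0$, nothing changes. Otherwise, write $k_j=k(\cdot-y_j)$ and $\bar k=(1-x)k_0+xk_1$. The outcome has the density $\bar k$. The new posterior probability is $xR$, where $R$ is the value of $k_1/\bar k$ at the outcome, and $\ex[R]=1$. We have the identity
\[
\frac1{xR+\rho}=\frac1{x+\rho}-\frac{x(R-1)}{(x+\rho)^2}+\frac{x^2(R-1)^2}{(x+\rho)^2(xR+\rho)}.
\]
Also $xR+\rho\geq\min(x,\rho)(R+1)$ and $\rho x^2\leq(x+\rho)^2\min(x,\rho)$. Therefore
\[
\ex[\Phi(xR)]-\Phi(x)\leq4\rho\,\ex\left[\frac{(R-1)^2}{R+1}\right]=4\rho\int\frac{(k_1-\bar k)^2}{k_1+\bar k}\leq8\rho\int\left(\sqrt{k_1}-\sqrt{\bar k}\right)^2.
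\]
At every point, $\bar k$ lies between $k_0$ and $k_1$. The right-hand side is thus at most $8\rho H^2(y_1-y_0)\leq8\rho d_1h^\gamma$, whatever the value of $x$. Summing over the steps gives
\[
\ex\sum_{i\ \rm active}(x_i-\rho)^2\leq2\,\ex\sum_{i\ \rm active}\Phi(x_i)\leq16\rho d_1h^\gamma\,\ex[N_{\rm act}].\qedhere
\]
\end{proof}

\end{document}
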